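# The $L_2$ Rate of Convergence for Hazard Regression with Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kooperberg, Stone and Truong obtained the rate $n^{-p/(2p+d)}$ for a log-hazard function that is a sum of $p$-smooth functions of at most $d$ variables. Unobserved heterogeneity destroys this form and can create interactions among all the covariates. Here the sums are replaced by a larger space that is closed under products, mixtures and smooth transformations. The space contains the observable log-hazard function whenever the sum form holds given a latent variable of any dimension, subject to a moment condition and a restriction on the dependence between that variable and the covariates.

For a fixed number of bounded covariates, bounded follow-up and a bounded hazard, a spline maximum likelihood estimate with convex constraints of sufficiently large radius attains the same rate on the larger space. There is no logarithmic loss, and the rate is optimal. If the conditional probability of complete follow-up is bounded away from zero, the survival function can be estimated at the corresponding rate in which time is not counted among the $d$ variables.

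KEY WORDS: Conditional hazard function; Frailty; Maximum likelihood; Metric entropy; Tensor product splines.

## 1. Introduction

Consider a survival time $T$, a censoring time $C$ and a vector $\mathbf X$ of $M$ covariates, with $T$ and $C$ independent given $\mathbf X$. The data are $n$ independent copies of $(Y,\delta,\mathbf X)$, where $Y=\min(T,C)$ and $\delta=\mathrm{ind}(T\le C)$. Write $\lambda(t|\mathbf x)$ for the conditional hazard function of $T$, and put
$$\alpha(t|\mathbf x)=\log\lambda(t|\mathbf x),\qquad A(t|\mathbf x)=\int_0^t\lambda(u|\mathbf x)\,du,\qquad \bar F(t|\mathbf x)=e^{-A(t|\mathbf x)}.$$

Cox (1972) took $\alpha$ to be a function of $t$ plus a linear function of $\mathbf x$. Kooperberg, Stone and Truong (1995), cited below as KST, studied the best approximation to $\alpha$ of the more flexible form
$$\alpha^*=\sum_{s\in\mathcal S}\alpha^*_s,\tag{1.1}$$
where each term involves at most $d$ of the variables $t,x_1,\dots,x_M$. Their main result (Theorem 3 and Corollary 1) assumes that the terms are $p$-smooth with $p>d/2$. Under further regularity conditions, it bounds the $L_2$ error of the spline maximum likelihood estimate with $K$ knot intervals per variable by
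$$O_P\big(K^{-p}+\sqrt{K^d/n}\big).\tag{1.2}$$
The resulting rate $n^{-p/(2p+d)}$ does not depend on $M$.

The form (1.1) is fragile. Suppose the population consists of two unobserved groups of equal size, independent of $\mathbf X$, whose log-hazard functions are $\pm(x_1+\dots+x_M)$. Each group follows Cox's model, but
$$\alpha(0|\mathbf x)=\log\cosh(x_1+\dots+x_M).$$
This contains an interaction of order $M$, so no sums of the form (1.1) with $d<M$ converge to $\alpha$ in $L_2$ of the unit cube. More generally, every individual may have his or her own effects $\alpha_s$, drawn from an unknown distribution on a function space. Selection of the survivors then makes the interactions change with time.

In this paper we show that the rate survives even though the form is lost. We replace (1.1) by membership in a space $\mathcal A$ that contains the sums (1.1) and, under Condition 1 below, the log-hazard functions of such heterogeneous populations. The central fact is that the unit ball of $\mathcal A$ has the same order of metric entropy as a ball of $p$-smooth functions of only $d$ variables.

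From this we obtain (1.2) on all of $\mathcal A$, for a constrained spline estimate. As in KST, $M$ is fixed, the variables range over a cube and the hazard is bounded. Unlike the estimate of KST, ours needs an upper bound on a norm of the target. The entropy bound also yields a rate for $\bar F$ that is faster than that of KST when $d\ge2$ and every term of order $d$ involves time.

Section 2.1 introduces $\mathcal A$, Section 2.2 relates it to heterogeneity, and Section 2.3 gives its entropy. The main theorem is in Section 2.4. Sections 2.5 and 2.6 treat the survival function and optimality, and Section 2.7 reviews earlier work. All proofs are in Section 3.

## 2. Statement of Results

### 2.1. Preliminaries

Throughout, $M\ge1$ is fixed, $\mathbf X\in\mathcal X=[0,1]^M$ and $C\le1$. Write $\mathbf z=(z_0,\dots,z_M)=(t,\mathbf x)$ for a point of $\mathcal Z=[0,1]^{M+1}$. For $s\subset\{0,\dots,M\}$, let $H_s$ consist of the bounded measurable functions on $\mathcal Z$ that depend only on $z_j$, $j\in s$.

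A nonempty collection of such sets is *hierarchical* if it contains all subsets of its members. Fix a hierarchical collection $\mathcal S$ that contains all singletons. Let $s_1,\dots,s_r$ be its maximal members, and put $d=\max_i\#(s_i)$.

Write $p>0$ as $m_0+\beta$, with $m_0$ an integer and $0<\beta\le1$. Let $|a|_p$ be the smallest number that bounds both the absolute values of the partial derivatives of $a$ of orders $0,\dots,m_0$ and the Hölder constants, for exponent $\beta$, of those of order $m_0$. The function $a$ is *$p$-smooth* if $|a|_p<\infty$.

Let $\mathcal B$ be the closure, in the supremum norm, of the convex hull of the products
$$a_1a_2\cdots a_r,\qquad a_i\in H_{s_i},\quad |a_i|_p\le1.\tag{2.1}$$
The sets $s_i$ may overlap. Put
$$\|a\|_{\mathcal A}=\inf\{R>0:a\in R\mathcal B\},\qquad \mathcal A=\{a:\|a\|_{\mathcal A}<\infty\}.$$
Taking all factors but one equal to 1 shows that $\mathcal A$ contains every sum (1.1) with $p$-smooth terms.

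### 2.2. Unobserved Heterogeneity

Let $W$ be an unobserved variable with values in an arbitrary measurable space. Functions indexed by its value $w$ are taken to be jointly measurable.

**Condition 1.** *Given $W=w$ and $\mathbf X=\mathbf x$, the hazard function of $T$ on $[0,1]$ is $\zeta_w\exp a_w(t|\mathbf x)$, where $\zeta_w\ge0$. Given $\mathbf X=\mathbf x$, the distribution of $W$ is proportional to $\exp(b_w(\mathbf x))\,\Pi(dw)$, where $\Pi$ is a probability measure with $\Pi(\zeta_w>0)>0$. Here $a_w=\sum_{s\in\mathcal S}a_{sw}$ and $b_w=\sum_{s\in\mathcal S}b_{sw}$, with $a_{sw},b_{sw}\in H_s$. Finally, $R_w=\sum_s(|a_{sw}|_p+|b_{sw}|_p)$ satisfies*
$$\int(1+\zeta_w)^ce^{cR_w}\,\Pi(dw)<\infty\quad\text{for all }c>0.$$

If $W$ is independent of $\mathbf X$, we take $b_w=0$. The condition then covers:

- gamma and log-normal frailties, and a cured fraction;
- latent classes of any number, with $\zeta_w$ and $R_w$ bounded;
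- effects $a_{sW}$ that are Gaussian random functions with $p$-smooth paths, by Fernique's theorem.

No smoothness in $w$ is required, and nothing about $\Pi$ has to be identifiable.

**Theorem 1.** *(i) If $a\in\mathcal A$ and $\Phi$ is infinitely differentiable on an open interval containing the range of $a$, then $\Phi(a)\in\mathcal A$.*

*(ii) If Condition 1 holds, then $\alpha\in\mathcal A$.*

By part (i), $\mathcal A$ also accommodates an unknown smooth link between the hazard and a sum of the form (1.1).

### 2.3. Entropy

Let $\mathrm{Ent}(\varepsilon,\mathcal F)$ be the logarithm of the least number of supremum norm balls of radius $\varepsilon$ that cover $\mathcal F$.

**Theorem 2.** *There is a constant $c$, depending only on $M$ and $p$, such that*
$$\mathrm{Ent}(\varepsilon,\mathcal B)\le c\,\varepsilon^{-d/p},\qquad 0<\varepsilon\le1.$$

A single factor in (2.1) with $d$ variables already has entropy of this order (Kolmogorov and Tikhomirov, 1959). Thus multiplying and then mixing affect only the constant.

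### 2.4. Maximum Likelihood Estimation

For a bounded function $a$, put
$$l_a=\delta\,a(Y|\mathbf X)-\int_0^Ye^{a(t|\mathbf X)}dt,\qquad \Lambda(a)=E\,l_a,\qquad \|a\|^2=E\int_0^Ya^2(t|\mathbf X)\,dt.$$
The normalized log-likelihood $\ell(a)$ is the sample mean of $l_a$. When $\lambda$ is bounded, the norm used by KST is at most a constant multiple of $\|\cdot\|$.

To cover best approximations as well as $\alpha$ itself, fix a second hierarchical collection $\mathcal S_0$ and put $H=\sum_{s\in\mathcal S_0}H_s$.

**Condition 2.** *The function $\lambda$ is bounded on $\mathcal Z$, and some $\alpha^*\in H\cap\mathcal A$ maximizes $\Lambda$ over $H$.*

Two cases matter.

- Let $\mathcal S_0$ be the collection used by KST, and let $\mathcal S$ be that collection with the singletons added. Then their Conditions 1–3 imply Condition 2.
- In the *saturated case*, $\mathcal S_0$ consists of all subsets of $\{0,\dots,M\}$. Then Condition 2 holds with $\alpha^*=\alpha$ whenever $\alpha\in\mathcal A$.

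We now construct the estimate. Fix a degree $m\ge m_0$. The splines of *level* $k$ are those of degree $m$ with simple knots at the multiples of $2^{-k}$.

Let $\mathbf k=(k_1,\dots,k_r)$ be a vector of nonnegative integers with sum $|\mathbf k|$. Let $i^*$ be the first index at which $k_i$ is largest, and put $k^*=k_{i^*}$ and $k'=|\mathbf k|-k^*$. Let $B_\mu$ run through the tensor product B-splines of level $k^*$ in the variables $s_{i^*}$. Let $B'_\nu$ run through the products over $i\ne i^*$ of one tensor product B-spline of level $k_i$ in the variables $s_i$; an empty product is 1. For a matrix $\Theta$, put
$$g_{\mathbf k}(\cdot\,;\Theta)=\sum_{\mu,\nu}\Theta_{\mu\nu}B_\mu B'_\nu.$$
Each of the two families is nonnegative and sums to one, so
$$\|g_{\mathbf k}(\cdot\,;\Theta)\|_\infty\le\max_{\mu,\nu}|\Theta_{\mu\nu}|.\tag{2.2}$$

Call $\Theta$ *admissible* if $\Theta_{\mu\nu}=\langle u_\mu,v_\nu\rangle$ for some Euclidean vectors of length at most one. Equivalently, $\Theta$ is the off-diagonal block of a positive semidefinite matrix whose diagonal entries are at most one. The admissible matrices of a given size form a compact, convex, symmetric set.

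Let $K=2^L$ with $L\ge0$ an integer, and put $\theta=1/\{64r(m+2)\}$. Define
$$G_K=\Big\{\sum_{\mathbf k:\ |\mathbf k|-\theta k'\le L}2^{-p|\mathbf k|}\,g_{\mathbf k}(\cdot\,;\Theta_{\mathbf k}):\ \text{every }\Theta_{\mathbf k}\text{ is admissible}\Big\}.$$

Let $\mathbf z^u$ be $\mathbf z$ with the coordinates outside $u$ set to zero, and put
$$Qa(\mathbf z)=\sum_{s\in\mathcal S_0}\sum_{u\subset s}(-1)^{\#(s\setminus u)}a(\mathbf z^u).$$
By inclusion and exclusion, $Q$ is a linear projection onto $H$, and $\|Qa\|_\infty\le3^{M+1}\|a\|_\infty$. In the saturated case it is the identity.

Given $R>0$, let $\hat\alpha$ maximize $\ell$ over the compact convex set
$$G=\{R\,Qg:g\in G_K\}.$$
This is a concave maximization with semidefinite constraints, of size polynomial in $K$.

**Theorem 3.** *There is a constant $c_0$, depending only on $M$, $m$ and $p$, with the following property. If Condition 2 holds and $R\ge c_0\|\alpha^*\|_{\mathcal A}$, then*
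$$P\Big(\|\hat\alpha-\alpha^*\|>b\big(K^{-p}+\sqrt{K^d/n}\big)\Big)\le\frac cb$$
*for all $n$, $K$ and $b\ge1$. The constant $c$ depends only on $M,m,p,R$ and the bound on $\lambda$.*

We write $u\asymp v$ when $u/v$ stays between two positive constants.

**Corollary 1.** *Suppose Condition 1 holds or, more generally, that $\alpha\in\mathcal A$. In the saturated case, with $R$ fixed and sufficiently large and $K\asymp n^{1/(2p+d)}$,*
$$\|\hat\alpha-\alpha\|=O_P\big(n^{-p/(2p+d)}\big).$$

These results hold for every $p>0$ and require nothing further of the distribution of $(C,\mathbf X)$.

They also pass to the ANOVA components. Suppose the subdensity of the uncensored observations is bounded away from zero and infinity on $\mathcal Z$, as it is in KST. Define components either by the theoretical inner product of KST or by Lebesgue measure. By Lemma 3.1 of Stone (1994), the $L_2$ norm of each component is at most a constant times that of the sum. So every component of $\hat\alpha-\alpha^*$, including those of order greater than $d$, has Lebesgue $L_2$ norm of the order (1.2). Components defined by the sample inner product are not treated here.

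The tuning constants can be chosen from the data. Suppose only $m$ and a bound $U\ge\|\alpha\|_\infty$ are given. From half of the sample, compute the saturated estimate for:

- every possible $\mathcal S$;
- every smoothness value in $(0,m+1]$ that is a multiple of $1/\log n$;
- every positive integer $R\le n$ and every $K=2^L\le n$.

Truncate these estimates to $[-U,U]$. Let $\check\alpha$ be one with the largest likelihood on the other half.

**Corollary 2.** *If $\|\alpha\|_\infty\le U$, and $\alpha\in\mathcal A$ for some $\mathcal S$ and some $p\le m+1$, then $\|\check\alpha-\alpha\|=O_P(n^{-p/(2p+d)})$.*

### 2.5. The Survival Function

KST estimate $\bar F$ by substitution, which transfers the rate $n^{-p/(2p+d)}$ to it. Integration over time is itself a form of mixing, however, so Theorem 2 allows time to be left out of the count.

Put $\mathcal S_x=\{s\setminus\{0\}:s\in\mathcal S\}$, and let $d_x$ be the largest size of its members. Define $\mathcal B_x$ on $\mathcal X$ from $\mathcal S_x$ in the way that $\mathcal B$ was defined from $\mathcal S$.

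**Condition 3.** *For given $R,\pi_0>0$, we have $\lambda(t|\cdot)\in R\mathcal B_x$ for all $t\in[0,1]$, and $P(C=1|\mathbf X)\ge\pi_0$.*

No smoothness in $t$ is assumed. By Lemma 1(a) below, the first requirement holds for some $R$ whenever $\alpha\in\mathcal A$, and hence under Condition 1.

**Theorem 4.** *There is an estimate $\tilde F$ of $\bar F$, depending on $\mathcal S_x,p,R$ and $\pi_0$, such that under Condition 3*
$$\sup_{0\le t\le1}\Big(\int\{\tilde F(t|\mathbf x)-\bar F(t|\mathbf x)\}^2P(\mathbf X\in d\mathbf x)\Big)^{1/2}=O_P\big(n^{-p/(2p+d_x)}\big).$$

For example, if $\alpha=\sum_j\alpha_{0j}(t,x_j)$ with $p$-smooth terms, the rate for $\bar F$ improves from $n^{-p/(2p+2)}$ to $n^{-p/(2p+1)}$.

### 2.6. Optimality

**Theorem 5.** *(i) Let $\mathbf X$ be uniform, $C=1$ and $R>0$. There is a $c>0$ such that, for large $n$, every estimate of $\alpha$ has error at least $cn^{-p/(2p+d)}$ with probability at least $c$ for some $\alpha\in R\mathcal B$. The same holds for the loss and rate of Theorem 4, over the hazards in Condition 3.*

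*(ii) Suppose $\mathcal S$ contains $\kappa$ disjoint sets of size $d$. There is a $c>0$ such that, for $K=2^L\ge2$, any linear space that approximates every member of $\mathcal B$ within $cK^{-p}$ in $L_2(\mathcal Z)$ has dimension at least $cK^d(\log K)^{\kappa-1}$.*

Part (ii) explains the constraints in Section 2.4. When $\kappa\ge2$, the usual bound for a linear estimation space, namely approximation error plus $\sqrt{\text{dimension}/n}$, cannot give the optimal rate on $\mathcal B$ for any choice of the space. For $d=1$ we have $\kappa=M+1$, so the logarithmic loss in that bound grows with the number of covariates. In Theorem 3, $M$ affects only the constants, which may be large.

### 2.7. Other Related Work

The theory of KST was extended to time-dependent covariates by Huang and Stone (1998) and to partial likelihood by Huang, Kooperberg, Stone and Truong (2000). Huang (2001) treated general concave likelihoods, and Huang and Su (2021) added roughness penalties. Where these papers obtain a reduction of dimension, it comes from the form (1.1).

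Frailty models go back to Vaupel, Manton and Stallard (1979). A scalar frailty in a proportional hazards model produces a finite composition of low-dimensional functions. Rates for such compositions were obtained by Horowitz and Mammen (2007) and Schmidt-Hieber (2020) in regression, and by Zhong, Mueller and Wang (2022) in a Cox model. Condition 1 allows infinite-dimensional mixing and assumes no such representation.

The closest results concern mixed smoothness. They include Lin (2000), Suzuki (2019), who notes that sums of products of univariate functions have mixed smoothness, and Ki, Fang and Guntuboyina (2024). For hazards, Munch, Gerds, van der Laan and Rytgaard (2024) obtain the rate $n^{-1/3}(\log n)^{2M/3}$ under a sectional variation bound. Once Theorem 1 is available, methods of this kind suggest the exponent in Corollary 1, but with additional powers of $\log n$. Theorem 2 is what removes them.

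For densities, mixtures of products of univariate functions were studied by Vandermeulen and Ledent (2021), Vandermeulen (2023), and Chhor, Klopp and Tsybakov (2024). Their bounds involve the number of components or the decay of the weights. The general theorem on convex hulls of Carl, Kyrezi and Pajor (1999) gives, for $p>d/2$, only an $L_2$ entropy bound of order $\varepsilon^{-2}$ up to logarithms. We know of no earlier result giving Theorem 2 or Corollary 1. The rate of Theorem 4 with $d_x=M$ is familiar from local estimates of the type introduced by Beran (1981).

Several tools are borrowed.

- Lemma 2 adapts a classical approach to the Wiener–Lévy theorem (Kahane, 1970), with a splitting like that of Newman (1975).
- The admissible matrices form the max-norm ball of Srebro and Shraibman (2005).
- Lemma 3 refines Maurey's sampling argument (Pisier, 1981).
- Index sets like that of $G_K$ appear in Griebel and Knapek (2000).
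- Section 3.4 uses balancing weights in the manner of Zubizarreta (2015) and Hirshberg and Wager (2021).

## 3. Proofs

We write $u\lesssim v$ for $u\le cv$. Constants may change from line to line. They depend only on $M,m,p$ and the fixed quantities in the statement being proved.

### 3.1. Proof of Theorem 1

We begin with a form of the product rule. Suppose $|f_i|_p\le2$ for $1\le i\le j$, and that $j'$ of these functions are bounded in absolute value by $\tau\le1$. Then
$$|f_1\cdots f_j|_p\le c^j\,\tau^{\,j'-m_0-1}.\tag{3.1}$$
Indeed, a derivative of order at most $m_0$ is a sum of at most $j^{m_0}$ products, in each of which at most $m_0$ factors are differentiated. A Hölder quotient of such a product telescopes into $j$ terms, each affecting one more factor. So at least $j'-m_0-1$ small factors are untouched in every term.

**Lemma 1.** *Let $f,g\in\mathcal A$.*

*(a) $\|f\|_\infty\le\|f\|_{\mathcal A}$, $\ \|fg\|_{\mathcal A}\lesssim\|f\|_{\mathcal A}\|g\|_{\mathcal A}$ and $\|e^f\|_{\mathcal A}\le\exp(c\|f\|_{\mathcal A})$.*

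*(b) For a $\sigma$-finite measure $\Pi$, $\|\int f_w\,\Pi(dw)\|_{\mathcal A}\le\int\|f_w\|_{\mathcal A}\,\Pi(dw)$ whenever the right side is finite.*

*(c) The function $\int_0^tf(u|\mathbf x)\,du$ has $\mathcal A$-norm at most $c\|f\|_{\mathcal A}$.*

*(d) Put $q=r(m_0+1)+M+2$. If $h$ is smooth on $\mathbb R^{M+1}$ and its derivatives of orders $0,\dots,q$ are bounded by $D$, then $\|h\|_{\mathcal A}\lesssim D$.*

*Proof.* (a) The first two bounds hold for the products (2.1), the second by (3.1) with $\tau=1$. They extend to convex combinations and uniform limits. The third follows from the exponential series.

(b) A closed convex subset of the continuous functions contains the mean of any integrable distribution carried by it. Apply this to $f_w/\|f_w\|_{\mathcal A}$, under the probability measure proportional to $\|f_w\|_{\mathcal A}\Pi(dw)$.

(c) The function equals $t\int_0^1f(vt|\mathbf x)\,dv$. Replacing $t$ by $vt$ does not increase $|\cdot|_p$, so it maps $\mathcal B$ into itself. Now use (a) and (b).

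(d) Multiply $h$ by a fixed smooth cutoff that equals one on $\mathcal Z$ and is supported in $(-1,2)^{M+1}$. Expand the result in a real Fourier series of period 3. The coefficients at frequency $\boldsymbol\nu$ are $O(D(1+|\boldsymbol\nu|)^{-q})$. Each basis function is a product of univariate sines and cosines. Distributing these among the $r$ factors of (2.1) bounds its $\mathcal A$-norm by $c(1+|\boldsymbol\nu|)^{r(m_0+1)}$. The series of norms converges, and (b) applies. □

The exponential bound in (a) is too weak for unbounded frailties, and power series alone do not handle the logarithm. The next lemma deals with both difficulties.

**Lemma 2.** *There is a $c$ such that, for every Schwartz function $\Phi$ on $\mathbb R$,*
$$\|\Phi(f)\|_{\mathcal A}\le c_\Phi(1+\|f\|_{\mathcal A})^c,\qquad f\in\mathcal A.$$

*Proof.* We first show that
$$\|\cos f\|_{\mathcal A}+\|\sin f\|_{\mathcal A}\lesssim R^c,\qquad f\in R\mathcal B,\ R\ge1.\tag{3.2}$$
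Since $\mathcal B$ is closed, we may assume that $f=R\,\mathrm{Av}(a_1\cdots a_r)$, where $\mathrm{Av}$ is a finite convex combination of products (2.1).

Let $\varphi$ be a smooth probability density supported in $\mathcal Z$. For $0<\sigma\le1$, put
$$\bar a_i(\mathbf z)=\sigma^{-M-1}\int_{\mathcal Z}a_i(\mathbf v)\,\varphi\Big(\frac{\mathbf v-(1-\sigma)\mathbf z}{\sigma}\Big)d\mathbf v.$$
This function is smooth on $\mathbb R^{M+1}$, with derivatives of order $j\le q$ bounded by $c\sigma^{-j}$. On $\mathcal Z$ it equals $\int a_i((1-\sigma)\mathbf z+\sigma\mathbf y)\varphi(\mathbf y)d\mathbf y$. Hence, on $\mathcal Z$,
$$\bar a_i\in H_{s_i},\qquad|\bar a_i|_p\le1,\qquad\|a_i-\bar a_i\|_\infty\lesssim\sigma^{\min(p,1)}.$$
Given $\tau\le1$, choose $\sigma\asymp\tau^{1/\min(p,1)}$ so that the last norm is at most $\tau$.

Write $f=f_0+f_1$, where
$$f_0=R\,\mathrm{Av}(\bar a_1\cdots\bar a_r),\qquad f_1=R\sum_{i=1}^r\mathrm{Av}\big(\bar a_1\cdots\bar a_{i-1}(a_i-\bar a_i)a_{i+1}\cdots a_r\big).$$
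The power $f_1^j$ is $(rR)^j$ times a convex combination of products $F_1\cdots F_r$. Each $F_i\in H_{s_i}$ is a product of $j$ functions with $|\cdot|_p\le2$. Of these, $j_i$ are bounded by $\tau$, and $\sum_ij_i=j$. By (3.1), there is a $c_1\ge1$ such that
$$\|f_1^j\|_{\mathcal A}\le(c_1R)^j\tau^{\,j-r(m_0+1)}.$$

Take $\tau=1/(c_1R)$. The right side becomes $(c_1R)^{r(m_0+1)}$ for every $j$. By their power series, $\cos f_1$ and $\sin f_1$ have $\mathcal A$-norms bounded by a polynomial in $R$. So do $\cos f_0$ and $\sin f_0$, by the chain rule and Lemma 1(d), because $1/\sigma$ is of the order of a power of $R$. The addition formulas and Lemma 1(a) now give (3.2).

By Fourier inversion, $\Phi(f)$ is an integral over $\xi$ of $\cos(\xi f)$ and $\sin(\xi f)$ against rapidly decreasing functions. The lemma follows from (3.2) and Lemma 1(b). □

For part (i) of the theorem, the range of $a$ is compact. So $\Phi$ agrees on it with a Schwartz function, and Lemma 2 applies.

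For part (ii), put $\lambda_w=\zeta_we^{a_w}$ and $A_w(t|\mathbf x)=\int_0^t\lambda_w(u|\mathbf x)\,du$. By Lemma 1, the $\mathcal A$-norms of $\lambda_w$, $A_w$ and $e^{b_w}$ are at most $c(1+\zeta_w)e^{cR_w}$. Now $A_w\ge0$, and $e^{-u}$ agrees on $[0,\infty)$ with a Schwartz function. So Lemma 2 gives
$$\|e^{-A_w}\|_{\mathcal A}\lesssim(1+\zeta_w)^ce^{cR_w}.$$
By Condition 1 and Lemma 1, the functions
$$h_1=\int e^{b_w}\lambda_we^{-A_w}\,\Pi(dw),\qquad h_0=\int e^{b_w}e^{-A_w}\,\Pi(dw)$$
belong to $\mathcal A$. Both are continuous and strictly positive on $\mathcal Z$. Up to a common factor depending on $\mathbf x$, they are the conditional density and survival function of $T$. Thus $\alpha=\log h_1-\log h_0$, which lies in $\mathcal A$ by part (i).

### 3.2. Proof of Theorem 2

Put $\gamma=1/(2m+4)$. Then
$$\gamma/(8r)=4\theta,\qquad\gamma(p+\theta)\le1/2.\tag{3.3}$$

**Lemma 3.** *Let $\mathcal M$ be the set of admissible $N_1\times N_2$ matrices, with distance given by the largest absolute entry. Then*
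$$\mathrm{Ent}(\eta,\mathcal M)\lesssim N_1N_2\,\{\min(N_1,N_2)\}^{-\gamma/8}\,\eta^{-\gamma},\qquad\eta>0.$$

*Proof.* We may assume $N_1\le N_2$. Since all entries lie in $[-1,1]$, we may also assume $\eta<1$. Rounding the entries gives
$$\mathrm{Ent}(\eta,\mathcal M)\le N_1N_2\log\lceil1/\eta\rceil\lesssim N_1N_2\,\eta^{-\gamma/2}.\tag{3.4}$$

For a second bound we use Grothendieck's inequality in the following form (see Srebro and Shraibman, 2005). Every admissible $\Theta$ equals $2E(\boldsymbol\xi\boldsymbol\chi^T)$ for some jointly distributed sign vectors $\boldsymbol\xi\in\{\pm1\}^{N_1}$ and $\boldsymbol\chi\in\{\pm1\}^{N_2}$.

A *batch* consists of $I=\lceil8\eta^{-2}\log(4N_1)\rceil$ independent copies of this pair. It *serves* column $\nu$ if
$$\Big|\frac2I\sum_{i=1}^I\xi^{(i)}_\mu\chi^{(i)}_\nu-\Theta_{\mu\nu}\Big|\le\eta\quad\text{for all }\mu.$$
By Hoeffding's inequality, a given column fails to be served with probability at most $2N_1e^{-I\eta^2/8}\le1/2$. Hence, for any set of columns, some batch serves at least half of them. Repeating this with the remaining columns, we serve all of them with at most $1+\log_2N_2$ batches.

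To specify the resulting approximation to $\Theta$, it suffices to record:

- the vectors $\boldsymbol\xi^{(i)}$ of every batch, which takes at most $IN_1(1+\log_2N_2)$ bits;
- for each batch in turn, which remaining columns it serves, which takes at most $2N_2$ bits in all;
- for each column $\nu$, the signs $\chi_\nu^{(i)}$ in its own batch, which takes $IN_2$ bits in all.

Now $N_1\log_2N_2=N_1\log_2N_1+N_1\log_2(N_2/N_1)\le N_2(\log_2N_1+1)$. Therefore
$$\mathrm{Ent}(\eta,\mathcal M)\lesssim N_2\log^2(4N_1)\,\eta^{-2}\lesssim N_1N_2\,N_1^{-1/2}\eta^{-2}.\tag{3.5}$$
The lemma follows by taking the geometric mean of (3.4) and (3.5) with weights $1-\gamma/4$ and $\gamma/4$. □

Put $\Delta=\Delta(\mathbf k)=L-|\mathbf k|+\theta k'$, so that $G_K$ uses exactly the indices with $\Delta\ge0$. For each $\epsilon>0$,
$$\sum_{\mathbf k}2^{-\epsilon(|\Delta|+k')}\le c_\epsilon\quad\text{uniformly in }L.\tag{3.6}$$
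To see this, note that for given $k'$ there are at most $r(k'+1)^r$ choices of $i^*$ and of the coordinates other than $k^*$. Once these are fixed, $\Delta$ changes in unit steps with $k^*$.

**Lemma 4.** *For all $u>0$, $\mathrm{Ent}(uK^{-p},G_K)\le cK^du^{-\gamma}$, where $c$ depends only on $M$ and $m$.*

*Proof.* After padding with zeros, the matrix $\Theta_{\mathbf k}$ has $c_22^{dk^*}$ rows and $c_22^{dk'}$ columns, where $c_2=(m+1)^{dr}$. Since $k'\le(r-1)k^*$, both numbers are at least $2^{dk'/r}$.

Cover the admissible matrices for $\mathbf k$ to within
$$\eta_{\mathbf k}=c_3\,u\,2^{-(p+\theta)\Delta-\theta k'}.$$
We have
$$2^{-p|\mathbf k|}=K^{-p}\,2^{p\Delta-p\theta k'}.\tag{3.7}$$
So by (2.2), the total error in a member of $G_K$ is at most
$$\sum_{\Delta\ge0}2^{-p|\mathbf k|}\eta_{\mathbf k}\le c_3uK^{-p}\sum_{\Delta\ge0}2^{-\theta(\Delta+k')}.$$
By (3.6), this is at most $uK^{-p}$ if $c_3$ is small enough.

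By Lemma 3 and (3.3), the entropy of the cover for $\mathbf k$ is at most a constant times
$$2^{d|\mathbf k|}\,2^{-4\theta dk'}\,\eta_{\mathbf k}^{-\gamma}
\lesssim K^du^{-\gamma}\,2^{-\{d-\gamma(p+\theta)\}\Delta}\,2^{-(3d-\gamma)\theta k'}
\le K^du^{-\gamma}\,2^{-\Delta/2-2\theta k'}.$$
Sum over $\mathbf k$ and use (3.6) again. □

**Lemma 5.** *There is a $c_0$ such that every $f\in\mathcal B$ is within supremum distance $cK^{-p}$ of $c_0G_K$.*

*Proof.* We use two standard facts about tensor product splines.

- If $a\in H_s$, $|a|_p\le1$ and $p\le m+1$, some spline of level $k$ in the variables $s$ is within $c2^{-pk}$ of $a$ in supremum norm (Schumaker, 1981, Theorem 12.8).
- The B-spline coefficients of a spline are bounded by a constant times its supremum norm (de Boor, 1978, applied in each variable).

The spline spaces are nested. Taking differences of successive approximations, we can therefore write each factor of (2.1) as $a_i=\sum_{k\ge0}2^{-pk}g_{ik}$, where $g_{ik}$ has level $k$ and coefficients bounded by a constant $c_4$. Then
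$$a_1\cdots a_r=\sum_{\mathbf k}2^{-p|\mathbf k|}\prod_ig_{ik_i}=c_4^r\sum_{\mathbf k}2^{-p|\mathbf k|}g_{\mathbf k}(\cdot\,;\Theta_{\mathbf k}).$$
Each $\Theta_{\mathbf k}$ is the outer product of two vectors with entries in $[-1,1]$, so it is admissible.

By (2.2), (3.7) and (3.6), the terms with $\Delta<0$ contribute at most
$$c_4^rK^{-p}\sum_{\Delta<0}2^{-p|\Delta|-p\theta k'}\lesssim K^{-p}.$$
This proves the lemma for the products (2.1), with $c_0=c_4^r$. It extends to $\mathcal B$ because distance to a convex set is a convex, continuous function. □

Theorem 2 follows from Lemmas 4 and 5 with $m=m_0$, $u=1$ and a suitable $K\asymp\varepsilon^{-1/p}$. Time played no special role in this subsection, so the theorem also holds for $\mathcal B_x$, with $d_x$ in place of $d$.

### 3.3. Proof of Theorem 3 and Its Corollaries

Conditional independence gives $E\{\delta h(Y|\mathbf X)\}=E\int_0^Yh\lambda\,dt$ for bounded $h$. Since $\lambda$ is bounded and $Y\le1$, uniformly bounded functions $a,a'$ satisfy
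$$|l_a-l_{a'}|\lesssim\|a-a'\|_\infty,\qquad E(l_a-l_{a'})^2\lesssim\|a-a'\|^2.\tag{3.8}$$
For $a\in H$, put $h=a-\alpha^*$. The derivative of $\Lambda(\alpha^*+uh)$ vanishes at $u=0$. Hence, for uniformly bounded $a\in H$,
$$\Lambda(\alpha^*)-\Lambda(a)=E\int_0^Y(e^h-1-h)e^{\alpha^*}dt\asymp\|a-\alpha^*\|^2.\tag{3.9}$$

By (2.2), the members of $G$ are bounded by $3^{M+1}R(1-2^{-p})^{-r}$, so (3.8) and (3.9) apply to them. By Lemma 5 and the identity $Q\alpha^*=\alpha^*$, there is a $g_0\in G$ with $\|g_0-\alpha^*\|_\infty\lesssim K^{-p}$.

We use Lemma 3.4.2 of van der Vaart and Wellner (1996). Suppose the members of a class $\mathcal F$ are bounded by $D$ and have second moments less than $\sigma^2$. Then the expected largest difference between their sample means and expectations is at most a universal constant times
$$\frac{\mathcal J}{\sqrt n}+\frac{D\mathcal J^2}{n\sigma^2},\qquad\mathcal J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(v)}\,dv,$$
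where $N_{[\,]}(v)$ is the $L_2$ bracketing number of $\mathcal F$.

Put $\rho=K^{-p}+\sqrt{K^d/n}$ and let $\tau\ge\rho$. Take
$$\mathcal F=\{l_g-l_{g_0}:g\in G,\ \|g-g_0\|\le\tau\}.$$
By (3.8), we can take $D\lesssim1$ and $\sigma\asymp\tau$. By (3.8) and Lemma 4,
$$\log N_{[\,]}(v)\lesssim K^d(K^{-p}/v)^\gamma\le K^d(\tau/v)^\gamma.$$
Thus $\mathcal J\lesssim\tau K^{d/2}$, and
$$E\sup_{g\in G,\ \|g-g_0\|\le\tau}\big|\ell(g)-\ell(g_0)-\Lambda(g)+\Lambda(g_0)\big|\lesssim\tau\sqrt{K^d/n}+K^d/n\lesssim\tau\rho.\tag{3.10}$$

Let $\tau=b\rho$, and suppose $\|\hat\alpha-g_0\|>\tau$. Since $G$ is convex and $\ell$ is concave, the segment from $g_0$ to $\hat\alpha$ contains a $g\in G$ with $\|g-g_0\|=\tau$ and $\ell(g)\ge\ell(g_0)$. If $b$ exceeds a suitable constant, (3.9) gives $\Lambda(g_0)-\Lambda(g)\ge c\tau^2$. By (3.10) and Markov's inequality, this has probability at most a constant times $\rho/\tau=1/b$. Theorem 3 follows from the triangle inequality, after enlarging the constant to cover small $b$.

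Corollary 1 follows from Theorems 1 and 3.

For Corollary 2, let $p'$ be the largest grid value not exceeding $p$. For large $n$ we have $p'\ge p/2$, and $K^{-p'}\le eK^{-p}$ for $K\le n$. The set $G_K$ built with $p'$ contains the one built with $p$. It is uniformly bounded and satisfies Lemma 4 with $p'$ in place of $p$. So the proof above applies to the candidate with the correct $\mathcal S$, this $p'$, a fixed large $R$ and $K\asymp n^{1/(2p+d)}$. That candidate has error $O_P(n^{-p/(2p+d)})$, and truncation does not increase it.

Condition on the first half of the sample. For a candidate $a$, put $D(a)=\Lambda(\alpha)-\Lambda(a)$, and let $\hat D(a)$ be its empirical version on the second half. There are $O(n^3)$ candidates. By (3.8), (3.9) and Bernstein's inequality, with probability tending to one they all satisfy
$$|\hat D(a)-D(a)|\le D(a)/2+c(\log n)/n.$$
Since $\check\alpha$ minimizes $\hat D$, we get $D(\check\alpha)\le3\min_aD(a)+4c(\log n)/n$. The corollary follows from (3.9).

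### 3.4. Proof of Theorem 4

Put $\varepsilon=n^{-p/(2p+d_x)}$. By Theorem 2, there is a finite set $\mathcal N\subset R\mathcal B_x$ that approximates $R\mathcal B_x$ within $\varepsilon$ in supremum norm and satisfies $\log\#\mathcal N\lesssim n\varepsilon^2$. Both $\lambda(t|\cdot)$ and, by Lemma 1(b), $A(t|\cdot)$ belong to $R\mathcal B_x$.

Let $\mathcal N'$ be the set of differences of members of $\mathcal N$. Put $\|g\|_n^2=n^{-1}\sum_ig^2(\mathbf X_i)$ and $I_i(u)=\mathrm{ind}(Y_i\ge u)$.

The estimate reweights each risk set so that it resembles the whole sample. For each $u$, let $\mathbf v(u)$ be the minimizer of least Euclidean norm, over $[0,e^R/\pi_0]^n$, of
$$D(u,\mathbf v)=\max_{f\in\mathcal N,\ g\in\mathcal N'}\frac{\big|n^{-1}\sum_i\{v_iI_i(u)-1\}f(\mathbf X_i)g(\mathbf X_i)\big|}{\|g\|_n+\varepsilon}.$$
It depends only on the covariates and the risk set, so it is predictable. Put
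$$Z_i(t)=v_i(Y_i)\,\delta_i\,\mathrm{ind}(Y_i\le t).$$
Let $\tilde A(t|\cdot)$ minimize $\sum_i\{Z_i(t)-f(\mathbf X_i)\}^2$ over $f\in\mathcal N$, and put $\tilde F=\exp\{-\max(\tilde A,0)\}$.

By Condition 3, the weights $v_i=1/P(Y_i\ge u|\mathbf X_i)$ are feasible. For these weights, given the covariates, the summands in $D$ are independent, centered and bounded by $c|g(\mathbf X_i)|$. Hoeffding's inequality and a union bound therefore give
$$E\,D(u,\mathbf v(u))\lesssim\sqrt{\log(2\#\mathcal N)/n}\lesssim\varepsilon,\qquad0\le u\le1.\tag{3.11}$$

For $g\in\mathcal N'$, write
$$\frac1n\sum_ig(\mathbf X_i)\{Z_i(t)-A(t|\mathbf X_i)\}=S_g(t)+\int_0^t\frac1n\sum_i\{v_i(u)I_i(u)-1\}\lambda(u|\mathbf X_i)g(\mathbf X_i)\,du,\tag{3.12}$$
where
$$S_g(t)=\frac1n\sum_ig(\mathbf X_i)\Big\{Z_i(t)-\int_0^tv_i(u)I_i(u)\lambda(u|\mathbf X_i)\,du\Big\}.$$
Replacing $\lambda(u|\cdot)$ by a nearest member of $\mathcal N$ changes the integral in (3.12) by at most $c\varepsilon\|g\|_n$. So by (3.11), that integral is $O_P(\varepsilon)(\|g\|_n+\varepsilon)$, uniformly in $g$ and $t$.

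Given the covariates, $S_g$ is a martingale starting at zero. Observed failure times are almost surely distinct, so its jumps are at most $D_0=c/n$. Its predictable variation is at most $V=c\|g\|_n^2/n$. For such a martingale,
$$P\big(\sup_t|S_g(t)|\ge y\big)\le2\exp\{-y^2/(2V+2D_0y)\};$$
see Lemma 2.1 of van de Geer (1995). With $y=b\varepsilon(\|g\|_n+\varepsilon)$ and $b\ge1$, the right side is at most $2\exp(-c\,bn\varepsilon^2)$. For large $b$, the sum of these bounds over $\mathcal N'$ tends to zero. Hence (3.12) is $O_P(\varepsilon)(\|g\|_n+\varepsilon)$, uniformly in $g$ and $t$.

Let $f_t\in\mathcal N$ be within $\varepsilon$ of $A(t|\cdot)$, and put $g_t=\tilde A(t|\cdot)-f_t\in\mathcal N'$. By the least squares property,
$$\|g_t\|_n^2\le\frac2n\sum_ig_t(\mathbf X_i)\{Z_i(t)-f_t(\mathbf X_i)\}\le O_P(\varepsilon)(\|g_t\|_n+\varepsilon),$$
uniformly in $t$. So $\sup_t\|g_t\|_n=O_P(\varepsilon)$.

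Finally, Bernstein's inequality and a union bound show that, with probability tending to one, $Eg^2(\mathbf X)\le2\|g\|_n^2+c\varepsilon^2$ for all $g\in\mathcal N'$. Since $|\tilde F-\bar F|\le|\tilde A-A|\le|g_t|+\varepsilon$, the theorem follows.

### 3.5. Proof of Theorem 5

(i) The argument is the standard one. Choose $s\in\mathcal S$ of size $d$, an integer $K\asymp n^{1/(2p+d)}$, and a nonzero smooth function $\psi\ge0$ supported in $(0,1)^d$. Put
$$f_\omega(\mathbf z)=\eta K^{-p}\sum_{\mathbf j\in\{0,\dots,K-1\}^d}\omega_{\mathbf j}\,\psi(K\mathbf z_s-\mathbf j),\qquad\omega_{\mathbf j}\in\{0,1\},$$
where $\mathbf z_s=(z_j)_{j\in s}$. For small $\eta$, we have $|f_\omega|_p\le R/2$.

By the Varshamov–Gilbert bound, at least $2^{K^d/8}$ of these functions are separated by $c\eta K^{-p}$ in $L_2(\mathcal Z)$. Take them as log-hazard functions. The corresponding norms $\|\cdot\|$ are uniformly equivalent to that of $L_2(\mathcal Z)$. By (3.9), the Kullback–Leibler divergences between the sample distributions are at most $cn\eta^2K^{-2p}\lesssim\eta^2K^d$. For small $\eta$, Fano's inequality gives the claim (Tsybakov, 2009, Chapter 2).

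For the survival function, use $s\in\mathcal S_x$ of size $d_x$ and the hazards $\lambda=R/2+f_\omega$. They satisfy Condition 3, and the functions $\bar F(1|\cdot)=e^{-\lambda}$ have separation of the same order as the $f_\omega$.

(ii) The disjoint sets are maximal, so we may label them $s_1,\dots,s_\kappa$. Choose nonnegative integers $k_i$ with $k_1+\dots+k_\kappa=L$, and integers $\nu_j\in[2^{k_i},2^{k_i+1})$ for $j\in s_i$. Since $|\prod_{j\in s_i}\cos(\pi\nu_jz_j)|_p\lesssim2^{pk_i}$, the functions
$$c_5K^{-p}\prod_{i=1}^\kappa\prod_{j\in s_i}\cos(\pi\nu_jz_j)$$
belong to $\mathcal B$ for a small constant $c_5$. They are orthogonal in $L_2(\mathcal Z)$, have a common norm $\tau\asymp K^{-p}$, and number
$$N=K^d\binom{L+\kappa-1}{\kappa-1}\asymp K^d(\log K)^{\kappa-1}.$$
By Bessel's inequality, the squared norms of their projections onto a space of dimension at most $N/2$ sum to at most $N\tau^2/2$. So one of them is at distance at least $\tau/\sqrt2$ from that space. This proves Theorem 5.

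## References

- Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley.
- Carl, B., Kyrezi, I. and Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.* **60**, 871–896.
- Chhor, J., Klopp, O. and Tsybakov, A. B. (2024). Generalized multi-view model: adaptive density estimation under low-rank constraints. Preprint.
- Cox, D. R. (1972). Regression models and life tables. *J. Roy. Statist. Soc. Ser. B* **34**, 187–220.
- de Boor, C. (1978). *A Practical Guide to Splines*. Springer, New York.
- Griebel, M. and Knapek, S. (2000). Optimized tensor-product approximation spaces. *Constr. Approx.* **16**, 525–540.
- Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49**, 3206–3227.
- Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35**, 2589–2619.
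- Huang, J. Z. (2001). Concave extended linear modeling: a theoretical synthesis. *Statist. Sinica* **11**, 173–197.
- Huang, J. Z., Kooperberg, C., Stone, C. J. and Truong, Y. K. (2000). Functional ANOVA modeling for proportional hazards regression. *Ann. Statist.* **28**, 961–999.
- Huang, J. Z. and Stone, C. J. (1998). The $L_2$ rate of convergence for event history regression with time-dependent covariates. *Scand. J. Statist.* **25**, 603–620.
- Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. *Ann. Statist.* **49**, 3383–3407.
- Kahane, J.-P. (1970). *Séries de Fourier absolument convergentes*. Springer, Berlin.
- Ki, D., Fang, B. and Guntuboyina, A. (2024). MARS via LASSO. *Ann. Statist.* **52**, 1102–1126.
- Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14**(2), 3–86.
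- Kooperberg, C., Stone, C. J. and Truong, Y. K. (1995). The $L_2$ rate of convergence for hazard regression. *Scand. J. Statist.* **22**, 143–157. Numbering follows Technical Report 390, Department of Statistics, University of California, Berkeley.
- Lin, Y. (2000). Tensor product space ANOVA models. *Ann. Statist.* **28**, 734–755.
- Munch, A., Gerds, T. A., van der Laan, M. J. and Rytgaard, H. C. W. (2024). Estimating conditional hazard functions and densities with the highly-adaptive lasso. arXiv:2404.11083.
- Newman, D. J. (1975). A simple proof of Wiener's $1/f$ theorem. *Proc. Amer. Math. Soc.* **48**, 264–265.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48**, 1875–1897.
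- Schumaker, L. L. (1981). *Spline Functions: Basic Theory*. Wiley, New York.
- Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. *Proc. 18th Conference on Learning Theory*, 545–560.
- Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* **22**, 118–171.
- Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. *International Conference on Learning Representations*.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
- van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23**, 1779–1801.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
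- Vandermeulen, R. A. (2023). Sample complexity using infinite multiview models. Preprint.
- Vandermeulen, R. A. and Ledent, A. (2021). Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation. *Advances in Neural Information Processing Systems* **34**.
- Vaupel, J. W., Manton, K. G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. *Demography* **16**, 439–454.
- Zhong, Q., Mueller, J. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. *Ann. Statist.* **50**, 1348–1375.
- Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Amer. Statist. Assoc.* **110**, 910–922.
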